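# How far from feasible is a mean-square feasible point? Tight dimension-free error bounds for stochastically constrained SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional gradient methods for stochastically constrained problems return a point whose constraint violation is small in mean square. We determine what this guarantee implies, uniformly in the matrix size $n$, for the semidefinite relaxations of $k$-means and Sparsest Cut. A matrix with root-mean-square violation $\epsilon$ lies within $O(1/\sqrt{\log(1/\epsilon)})$ of an exactly feasible one, and this rate is tight. In the worst case, its objective falls below the optimum by $\Theta(1/\log(1/\epsilon))$ for $k$-means and by $\Theta(1/\sqrt{\log(1/\epsilon)})$ for Sparsest Cut. The upper bounds rest on a removal lemma for positive semidefinite matrices that handles all local convex constraints at once. We deduce the worst-case bias of homotopy smoothing and, up to logarithmic factors, the worst-case norm of the Lagrange multipliers.

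## 1. Introduction

Consider a convex problem whose constraints are accessed by sampling:

$$\min_{X\in\mathcal X} f(X)\quad\text{subject to}\quad A(\xi)X\in b(\xi)\ \text{ almost surely}.\tag{1}$$

Algorithms for (1) usually measure infeasibility by

$$\operatorname{viol}(X)=\big(\mathbb E\operatorname{dist}(A(\xi)X,b(\xi))^2\big)^{1/2}.$$

Vladarean, Alacaoglu, Hsieh and Cevher (2020) applied this template to semidefinite programs (SDPs) with too many constraints to process at every iteration. Their main examples are the $k$-means relaxation, with $n^2$ sign constraints, and the Sparsest Cut relaxation, with $n^3$ triangle inequalities. Their work and its successors study how quickly $\operatorname{viol}$ can be driven to zero.

A small average, however, allows a few constraints to fail badly, and those few may be the ones that make the relaxation strong. Classical error bounds convert violation into distance, but their constants depend on $n$, which is large precisely when sampling is useful. This leads to our question:

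> *When $n$ is arbitrary, what does $\operatorname{viol}(X)\le\epsilon$ say about the distance from $X$ to the feasible set, and about how far $f(X)$ can fall below the optimum?*

We answer it up to constant factors. The table gives the worst-case behavior for fixed $k\ge2$, in the normalization of Section 3.

| | Distance to feasibility | $f^*-f(X)$ | Rates persist down to | Multiplier norm, up to logarithms |
|---|---|---|---|---|
| $k$-means | $\Theta(\log^{-1/2}(1/\epsilon))$ | $\Theta(\log^{-1}(1/\epsilon))$ | $\epsilon\asymp n^{-1/2}$ | $\sqrt n$ |
| Sparsest Cut | $\Theta(\log^{-1/2}(1/\epsilon))$ | $\Theta(\log^{-1/2}(1/\epsilon))$ | $\epsilon\asymp n^{-1}$ | $n$ |

Thus mean-square feasibility controls true feasibility at a rate independent of $n$, but the price is exponential: distance $\delta$ requires $\epsilon=\exp(-\Theta(\delta^{-2}))$. The same law holds for every non-redundant local convex constraint on correlation matrices that the identity satisfies strictly.

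## 2. Related Work

**Methods for Almost Sure Constraints.** Fercoq et al. (2019) combine smoothing with proximal steps. Vladarean et al. (2020) use conditional gradient steps instead, extending the deterministic method of Yurtsever et al. (2018). Akhtar and Rajawat (2021) and Dresdner et al. (2022) improve the one-sample rates. These analyses bound the violation, and they bound $f^*-f(X)$ through a multiplier whose norm is treated as a constant. Patrascu and Necoara (2018) obtain distances to the feasible set by assuming linear regularity. We quantify both conversions for the motivating SDPs.

**Error Bounds.** The classical results are due to Hoffman (1952) for polyhedra, Robinson (1975) under Slater's condition, and Sturm (2000) for linear matrix inequalities. See also Sremac et al. (2019) and Nishijima et al. (2026). Their constants depend on the constraint system. We know of no earlier mean-square error bound for either relaxation that is uniform in $n$.

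**Removal and Regularity Lemmas.** The triangle removal lemma (Ruzsa and Szemerédi, 1978; Fox, 2011) is the model for statements that few local violations imply proximity to an object with none. Its classical proofs give tower-type bounds, and the entrywise edits it makes do not preserve positive semidefiniteness. Our dependence is that of the weak regularity lemma (Frieze and Kannan, 1999), which Conlon and Fox (2012) showed to be tight for graph partitions.

**Techniques We Borrow.** Reducing conditional covariance through a Gaussian observation is due to Eldan (2020), in the form given by El Alaoui and Montanari (2022). Averaging an SDP solution over random vertex maps appears in Barak et al. (2011). Raghavendra and Steurer (2009) combine dimension reduction with a smoothing step that restores feasibility. Random high-dimensional vectors were used against triangle inequalities by Feige and Schechtman (2002). The row scaling in Lemma A.1 follows Altschuler et al. (2017).

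## 3. Preliminaries

**Notation.** We write $\mathbb E_i$, $\mathbb E_{ij}$, and so on for averages over independent uniform indices in $[n]$. Distances between matrices are measured by $\|X\|_1=\mathbb E_{ij}|X_{ij}|$. The domain is

$$\mathcal X_\tau=\{X\succeq0:\operatorname{tr}X\le\tau n\}.$$

For a tuple $\mathbf i\in[n]^q$, the $q\times q$ matrix $X[\mathbf i]$ has entries $X_{i_ri_t}$. Positive and negative parts are taken entrywise. The letters $c,C$ denote positive absolute constants.

**The $k$-means Relaxation.** Let $p_1,\dots,p_n$ be data points, and put $\rho_i(X)=\mathbb E_jX_{ij}$. With its variable multiplied by $n$, the SDP of Peng and Wei (2007) is

$$\min_{X\in\mathcal X_k}\ f(X)=\tfrac12\mathbb E_{ij}X_{ij}\|p_i-p_j\|^2\quad\text{s.t.}\quad X_{ij}\ge0,\quad\rho_i(X)=1.\tag{KM}$$

Sampling $\xi=(i,j)$ uniformly gives

$$\operatorname{viol}(X)^2=\mathbb E_{ij}(X_{ij})_-^2+\mathbb E_i(\rho_i(X)-1)^2.$$

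**The Sparsest Cut Relaxation.** Put $T_{ijl}(X)=X_{ij}+X_{jl}-X_{il}-X_{jj}$ and $\operatorname{var}X=\mathbb E_iX_{ii}-\mathbb E_{ij}X_{ij}$. For edge weights $w_{ij}$, the SDP of Arora, Rao and Vazirani (2009), with the trace bound used by Vladarean et al., is

$$\min_{X\in\mathcal X_1}\ f(X)=\tfrac12\mathbb E_{ij}w_{ij}(X_{ii}+X_{jj}-2X_{ij})\quad\text{s.t.}\quad T_{ijl}(X)\le0,\quad\operatorname{var}X=\tfrac12.\tag{SC}$$

Sampling $\xi=(i,j,l)$ uniformly gives

$$\operatorname{viol}(X)^2=\mathbb E_{ijl}(T_{ijl}(X))_+^2+(\operatorname{var}X-\tfrac12)^2.$$

**Smoothing and Multipliers.** Homotopy methods work with $F_\beta=f+\operatorname{viol}^2/(2\beta)$. We call $f^*-\min_{\mathcal X_\tau}F_\beta$ the *smoothing bias*. We write $\Lambda$ for the least $L^2$ norm of a Lagrange multiplier $\xi\mapsto\lambda(\xi)$ for (1).

## 4. Repair & Error Bounds

### 4.1 Challenges and High-Level Ideas

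Changing the offending entries of $X$ can destroy positive semidefiniteness. Restoring it can consume a constant fraction of the trace budget, even when only $O(n)$ entries were changed.

Our repair instead replaces each Gram vector of $X$ by a random similar one and averages the resulting matrices. Every constraint of the new matrix is then an average of many constraints of the old one. Requiring the replacement to be close in norm could leave only one candidate. We require only that it be close on average along each fixed direction, which a noisy Gaussian observation achieves in any dimension.

For the lower bounds, we place many copies of one small infeasible configuration in nearly orthogonal subspaces of a space of dimension $O(\log n)$. A random constraint rarely falls within one copy. Yet the dimension is so small that correcting all the copies noticeably changes the inner products between them.

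All proofs are in the appendix.

### 4.2 Technical Assumptions

**Assumption 4.1.** We have $n\ge3$. In (KM), $k\ge2$ and $\|p_i\|\le1$. In (SC), $w_{ij}=w_{ji}\in[0,1]$.

These conditions fix the scale. The data dimension, the rank of $X$ and its individual diagonal entries are unrestricted.

### 4.3 Repair by Gaussian Resampling

#### 4.3.1 Resampling Model

Let $X\in\mathcal X_\tau$ be the Gram matrix of $v_1,\dots,v_n$, and let $s\ge2$ be an integer. When there are no data points, take $p_i=0$.

> **Algorithm 1: a random map $\pi:[n]\to[n]$**
>
> 1. Put $r_i=\|v_i\|/\sqrt\tau$ and $u_i=v_i/\|v_i\|$, with $u_i=0$ if $v_i=0$. Put $a_i=(u_i,p_i)$.
> 2. For integers $0\le\ell<s^6$, form the layer $\mathcal L_\ell=\{i:\ell s^{-4}\le r_i<(\ell+1)s^{-4}\}$. Call it *regular* if $|\mathcal L_\ell|\ge ns^{-10}$.
> 3. Independently for each $i$:
>    - If $i$ lies in a regular layer $\mathcal L$, draw $y\sim\mathcal N(sa_i,I)$. Choose $\pi(i)=j\in\mathcal L$ with probability proportional to $\exp(-\|y-sa_j\|^2/2)$.
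>    - Otherwise, choose $\pi(i)$ uniformly from $\{j:r_j^2\le2\}$.

#### 4.3.2 Upper Bounds

**Lemma 4.1.** *Let $\mathsf i$ be uniform on $[n]$ and independent of $\pi$. Put $\mathsf j=\pi(\mathsf i)$ and $\Delta=v_{\mathsf i}-v_{\mathsf j}$. Then:*

- *(a) $\Pr(\pi(i)=j)\le e^{10s^2}/n$ for all $i,j$;*
- *(b) $\mathbb E|\langle\Delta,w\rangle|\le3\sqrt\tau\,\|w\|/s$ for every fixed $w$;*
- *(c) $\|\mathbb E\Delta\|\le3\sqrt\tau/s^2$ and $\|\mathbb E\,\Delta p_{\mathsf i}^\top\|_{\rm op}\le4\sqrt\tau/s^2$;*
- *(d) $\mathbb E(X_{\mathsf{jj}}-X_{\mathsf{ii}})_+\le3\tau/s^2$.*

Averaging over $\pi$ gives a removal lemma. Its construction does not look at the constraints.

**Theorem 4.1 (Removal lemma).** *The matrix $X^\circ_{ij}=\mathbb E X_{\pi(i)\pi(j)}$ is positive semidefinite and satisfies*

$$\|X-X^\circ\|_1\le9\tau/s,\qquad\mathbb E_i(X^\circ_{ii}-X_{ii})_+\le3\tau/s^2.$$

*For every $q$, every convex function $g\ge0$ on symmetric $q\times q$ matrices, and every tuple $\mathbf i$ of distinct indices,*

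$$g(X^\circ[\mathbf i])\le e^{10qs^2}\,\mathbb E_{\mathbf j\in[n]^q}\,g(X[\mathbf j]).$$

For the two relaxations we obtain exact feasibility, including the trace bound and the equalities.

**Theorem 4.2.** *Let $X$ be in the domain, with $\operatorname{viol}(X)\le\epsilon$ for some $\epsilon\in(0,1)$. There is a feasible $X'$ such that, for (KM),*

$$\|X-X'\|_1\le C\min\Big\{\frac{k}{\sqrt{\log(1/\epsilon)}},\ \sqrt n\,\epsilon\Big\},\qquad f(X')-f(X)\le C\min\Big\{\frac{k}{\log(1/\epsilon)},\ \sqrt n\,\epsilon\Big\},$$

*and, for (SC),*

$$\|X-X'\|_1+|f(X')-f(X)|\le C\min\Big\{\frac1{\sqrt{\log(1/\epsilon)}},\ n\epsilon\Big\}.$$

The faster rate for the $k$-means objective comes from Lemma 4.1(c). The resampling approximates both $v_i$ and $p_i$, and the two errors multiply.

### 4.4 Matrices That Resist Repair

#### 4.4.1 Tensor Model

Our examples are built from $Z\otimes H$. Here $H$ describes a $q$-point configuration that causes a violation, and $Z$ is the Gram matrix of $N$ nearly orthogonal unit vectors. For an $Nq\times Nq$ matrix $Y$, let $\bar Y$ denote the average of its $N$ diagonal $q\times q$ blocks.

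#### 4.4.2 Lower Bounds

The next lemma turns a certificate $W$ for the small configuration into a test spread over all entries of the large matrix.

**Lemma 4.2.** *Fix $\eta\in(0,1)$. For all sufficiently large $N$, with $D=\lceil6\eta^{-2}\log N\rceil$, there are unit vectors $z_1,\dots,z_N\in\mathbb R^D$ with Gram matrix $Z$, and a symmetric $S\in[-1,1]^{N\times N}$, such that:*

- *(a) $|Z_{ab}|\le\eta$ for $a\ne b$;*
- *(b) whenever $H,W,Y\succeq0$ satisfy $\langle W,\bar Y\rangle\le(1-\gamma)\langle W,H\rangle$ with $6\eta\le\gamma\le1$,*

$$\langle Z\otimes W,\ Z\otimes H-Y\rangle\ge\frac{\gamma\langle W,H\rangle N^2}{2D},\qquad\langle S\otimes W,\ Z\otimes H-Y\rangle\ge\frac{\gamma\langle W,H\rangle N^2}{4\sqrt D}.$$

**Theorem 4.3.** *Fix $k\ge2$. For all sufficiently large $N$, each relaxation has an instance and a matrix $X$ in its domain such that $X$ satisfies the equalities exactly and the following bounds hold for every feasible $X'$.*

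*For (KM), with $n=4N$,*

$$\operatorname{viol}(X)\le\frac{2k}{\sqrt n},\qquad\|X-X'\|_1\ge\frac c{\sqrt{\log n}},\qquad f^*-f(X)\ge\frac c{k\log n}.$$

*For (SC), with $n=6N$,*

$$\operatorname{viol}(X)\le\frac1n,\qquad\|X-X'\|_1\ge\frac c{\sqrt{\log n}},\qquad f^*-f(X)\ge\frac c{\sqrt{\log n}}.$$

**Corollary 4.1.** *Fix $k\ge2$, and let implied constants depend on $k$.*

1. *As $\epsilon\to0$, the suprema of the distance to feasibility and of $f^*-f(X)$, over all $n$, all instances and all $X$ in the domain with $\operatorname{viol}(X)\le\epsilon$, have the orders given in Section 1.*
2. *As $\beta\to0$, the supremum of the smoothing bias over all $n$ and all instances is $\Theta(1/\log(1/\beta))$ for (KM) and $\Theta(1/\sqrt{\log(1/\beta)})$ for (SC).*
3. *Every instance of (KM) has $\Lambda=O(\sqrt n)$, and every instance of (SC) has $\Lambda=O(n)$. The instances of Theorem 4.3 have $\Lambda=\Omega(\sqrt n/\log n)$ and $\Lambda=\Omega(n/\sqrt{\log n})$, respectively.*

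The distance rate is not special to these two SDPs. Recall that a correlation matrix is a positive semidefinite matrix with unit diagonal.

**Corollary 4.2.** *Let $b$ be a closed convex set of symmetric $q\times q$ matrices that contains $I$ in its interior and excludes some correlation matrix. Call an $n\times n$ correlation matrix feasible if $X[\mathbf i]\in b$ for all tuples of distinct indices. Over all $n$ and all correlation matrices with*

$$\mathbb E_{\mathbf j\in[n]^q}\operatorname{dist}(X[\mathbf j],b)^2\le\epsilon^2,$$

*the supremum of the $\|\cdot\|_1$ distance to feasibility is $\Theta(1/\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$. The constants depend on $b$.*

### 4.5 Discussion

**Consequences for Homotopy Methods.** The guarantees of Vladarean et al. pass through Lemma 3.1 of Fercoq et al., whose bound on $f^*-f(X)$ contains the term $\beta\Lambda^2$. Our results leave those fixed-instance rates intact and show what their constants can be. On the instances of Theorem 4.3, even an exact minimizer of $F_\beta$ has inverse-logarithmic objective error until $\beta$ reaches $n^{-1}$ for (KM), or $n^{-2}$ for (SC), up to logarithmic factors.

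**Adding the Objective Criterion.** An $\epsilon$-solution in their sense also satisfies $|f(X)-f^*|\le\epsilon$. This does not improve the worst-case distance. The feasible sets do not depend on the data, and the matrices of Theorem 4.3 have $f(X)=f^*$ for orthonormal data points and for the complete graph, respectively.

**The Role of the Sampling Distribution.** No distribution on index tuples chosen independently of the instance avoids the lower bounds. Our examples violate only constraints with distinct indices. Averaging over relabelings of $[n]$ shows that, for any such distribution, some relabeling has at most twice the uniform mean-square violation.

**Low-Dimensional Data.** The $k$-means examples have data dimension of order $\log n$. A growing dimension is necessary for the objective lower bound.

**Proposition 4.1.** *In (KM) with $p_i\in\mathbb R^d$, every $X\in\mathcal X_k$ with $\operatorname{viol}(X)\le\epsilon$ satisfies $f^*-f(X)\le Ck\,\epsilon^{1/(d+1)}$.*

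**Limitations.** Our upper and lower bounds do not match in their dependence on $k$. The objective bounds for (SC) are additive at the scale of dense graphs. The repair is defined by an exact expectation, and we make no claim about its running time.

# Appendix

## A. Omitted Proofs

### A.1 Preliminaries

Put $\|X\|_{1+}=\|X\|_1+\mathbb E_i|X_{ii}|$. We use four elementary observations.

1. Every $X\in\mathcal X_\tau$ has $\|X\|_1\le\tau$ and $\|X\|_{1+}\le2\tau$, because $2|X_{ij}|\le X_{ii}+X_{jj}$.
2. In (KM), $f$ is 2-Lipschitz for $\|\cdot\|_1$. In (SC), both $f$ and $\operatorname{var}$ are 1-Lipschitz for $\|\cdot\|_{1+}$.
3. If $X$ is the Gram matrix of the $v_i$, then $T_{ijl}(X)=-\langle v_i-v_j,v_l-v_j\rangle$. This is invariant under translation and is nonpositive when two indices coincide. For distinct indices, adding $\operatorname{diag}(t)$ to $X$ lowers it by $t_j$.
4. In (KM), with $M=\mathbb E_iv_ip_i^\top$,
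$$f(X)=\mathbb E_i\rho_i(X)\|p_i\|^2-\mathbb E_{ij}X_{ij}\langle p_i,p_j\rangle=\mathbb E_i\rho_i(X)\|p_i\|^2-\|M\|_F^2.\tag{2}$$

For $X\in\mathcal X_k$, the nuclear norm of $M$ is at most $\sqrt k$. Let $\hat X,\hat M$ be defined in the same way from other vectors $\hat v_i$. Since $\|M\|_F^2-\|\hat M\|_F^2\le2\langle M,M-\hat M\rangle$, we obtain

$$f(\hat X)-f(X)\le\mathbb E_i|\rho_i(\hat X)-\rho_i(X)|+2\sqrt k\,\|M-\hat M\|_{\rm op}.\tag{3}$$

Once the inequalities hold, the remaining constraints are cheap to restore.

**Lemma A.1.** *Let $Y\succeq0$ and $\delta\ge0$.*

- *(a) If $Y\ge0$ entrywise, $\operatorname{tr}Y\le(k+\delta)n$ and $\mathbb E_i|\rho_i(Y)-1|\le\delta$, then some $X'$ feasible for (KM) has $\|X'-Y\|_1\le15\delta$.*
- *(b) If $Y$ satisfies all triangle inequalities, $\operatorname{tr}Y\le(1+\delta)n$ and $|\operatorname{var}Y-\frac12|\le\delta$, then some $X'$ feasible for (SC) has $\|X'-Y\|_{1+}\le42\delta$.*

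**Proof.** (a) Put $t_i=1/\max\{1,\rho_i(Y)\}$ and $U_{ij}=\frac k{k+\delta}t_it_jY_{ij}$. Then $U\in\mathcal X_k$ is nonnegative, and its row averages $\rho_i=\rho_i(U)$ lie in $[0,1]$.

Since $1-t_it_j\le(1-t_i)+(1-t_j)$, multiplying by $t_it_j$ changes $Y$ by at most $2\mathbb E_i(\rho_i(Y)-1)_+\le2\delta$. The scalar factor changes it by at most a further $\delta$. Hence $\|Y-U\|_1\le3\delta$, and $\mu=\mathbb E_i\rho_i$ satisfies $1-4\delta\le\mu\le1$. Define

$$X'=\mu U-\rho\rho^\top+\mathbf 1\mathbf 1^\top.$$

Cauchy–Schwarz for the form $U$ gives $\rho\rho^\top\preceq\mu U$, so $X'\succeq0$. Its entries are nonnegative and its row averages equal 1. Moreover,

$$\operatorname{tr}X'/n\le\mu k+1-\mu^2\le\mu k+2(1-\mu)\le k.$$

Finally, $\|X'-U\|_1\le(1-\mu)\mu+1-\mu^2\le12\delta$.

(b) If $\delta>1/10$, any feasible point works by Observation 1. Otherwise, put $X'=(1-10\delta)Y+\theta I$, with $\theta$ chosen so that $\operatorname{var}X'=\frac12$. We have

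$$0\le\tfrac12-(1-10\delta)\operatorname{var}Y\le6\delta,\qquad\operatorname{var}I=1-1/n\ge\tfrac23,$$

so $0\le\theta\le9\delta$. Therefore $\operatorname{tr}X'/n\le(1-10\delta)(1+\delta)+9\delta\le1$, and $X'$ is feasible by Observation 3. Its distance from $Y$ is at most $20\delta(1+\delta)+18\delta\le40\delta$. ∎

### A.2 Analysis of the Repair

**Proof of Lemma 4.1.** By scaling, assume $\tau=1$, so that $\mathbb E_ir_i^2\le1$. Let $\mathcal E$ be the set of indices in no regular layer. Markov's inequality gives

$$|\mathcal E|/n\le s^{-4}+s^6s^{-10}=2s^{-4},\qquad|\{j:r_j^2\le2\}|\ge n/2.$$

The second bound proves (a) for $i\in\mathcal E$.

Now let $i,j$ lie in a regular layer $\mathcal L$, and let $\varphi_l$ be the density of $\mathcal N(sa_l,I)$. The inequality between arithmetic and harmonic means, followed by a Gaussian integration, gives

$$\Pr(\pi(i)=j)=\int\frac{\varphi_i\varphi_j}{\sum_{l\in\mathcal L}\varphi_l}\le\frac1{|\mathcal L|^2}\sum_{l\in\mathcal L}\int\frac{\varphi_i\varphi_j}{\varphi_l}=\frac1{|\mathcal L|^2}\sum_{l\in\mathcal L}e^{s^2\langle a_i-a_l,\,a_j-a_l\rangle}.$$

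As $\|a_l\|^2\le2$, this is at most $s^{10}e^{8s^2}/n\le e^{10s^2}/n$. This proves (a).

Condition on $\mathsf i$ lying in a given regular layer. The algorithm draws $\mathsf j$ from the conditional law of $\mathsf i$ given $y$. Thus $\mathsf i$ and $\mathsf j$ are independent and identically distributed given $y$, and in particular exchangeable. For every unit vector $w$,

$$\mathbb E\langle a_{\mathsf i}-a_{\mathsf j},w\rangle^2=2\,\mathbb E\operatorname{Var}(\langle a_{\mathsf i},w\rangle\mid y)\le2\,\mathbb E\langle a_{\mathsf i}-y/s,w\rangle^2=\frac2{s^2}.\tag{4}$$

Under the same conditioning, exchangeability gives $\mathbb E(u_{\mathsf i}-u_{\mathsf j})=0$. With Cauchy–Schwarz and (4), it also gives, for unit vectors $w,w'$,

$$\big|\mathbb E\langle u_{\mathsf i}-u_{\mathsf j},w\rangle\langle p_{\mathsf i},w'\rangle\big|=\tfrac12\big|\mathbb E\langle u_{\mathsf i}-u_{\mathsf j},w\rangle\langle p_{\mathsf i}-p_{\mathsf j},w'\rangle\big|\le\frac1{s^2}.\tag{5}$$

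Now remove the conditioning and write $\Delta=\Delta_0+\Delta_1$. Here $\Delta_0=\ell s^{-4}(u_{\mathsf i}-u_{\mathsf j})$ if $\mathsf i$ lies in a regular layer $\mathcal L_\ell$, and $\Delta_0=0$ if $\mathsf i\in\mathcal E$. On regular layers, $\|\Delta_1\|\le2s^{-4}$. On $\mathcal E$, $\|\Delta_1\|\le r_{\mathsf i}+\sqrt2$. By Cauchy–Schwarz and $s\ge2$,

$$\mathbb E\|\Delta_1\|\le2s^{-4}+\sqrt2\,s^{-2}+2\sqrt2\,s^{-4}\le3s^{-2}.$$

The coefficients $\ell s^{-4}$ have mean at most $\mathbb E_ir_i\le1$. Averaging (4) and (5) over the layers therefore yields

$$\mathbb E|\langle\Delta_0,w\rangle|\le\sqrt2/s,\qquad\mathbb E\Delta_0=0,\qquad\|\mathbb E\,\Delta_0p_{\mathsf i}^\top\|_{\rm op}\le s^{-2}.$$

Adding the contribution of $\Delta_1$ proves (b) and (c).

Finally, $r_{\mathsf j}^2-r_{\mathsf i}^2$ is at most $2s^{-2}$ on regular layers and at most 2 on $\mathcal E$. Since $2s^{-2}+4s^{-4}\le3s^{-2}$, this proves (d). ∎

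**Proof of Theorem 4.1.** The matrix $X^\circ$ is an average of Gram matrices, so it is positive semidefinite. The diagonal bound follows from Lemma 4.1(d) and Jensen's inequality.

Let $\hat v_i=\mathbb Ev_{\pi(i)}$, with Gram matrix $\hat X$. Then $\hat X$ agrees with $X^\circ$ off the diagonal, and $\hat X_{ii}\le X^\circ_{ii}$. In particular,

$$\mathbb E_i\|\hat v_i\|^2\le(1+3s^{-2})\tau\le\tfrac74\tau.\tag{6}$$

By Lemma 4.1(b) and Jensen's inequality,

$$\|X-\hat X\|_1\le\mathbb E_{ij}|\langle v_i-\hat v_i,v_j\rangle|+\mathbb E_{ij}|\langle\hat v_i,v_j-\hat v_j\rangle|\le\frac{3\tau}s\Big(1+\sqrt{7/4}\Big)\le\frac{7\tau}s.\tag{7}$$

Also $|X_{ii}-X^\circ_{ii}|\le|X_{ii}-\hat X_{ii}|+(X^\circ_{ii}-X_{ii})_+$. Hence $\|X-X^\circ\|_1\le7\tau/s+3\tau/s^2\le9\tau/s$.

If $\mathbf i$ has distinct entries, their images under $\pi$ are independent. By convexity, nonnegativity of $g$ and Lemma 4.1(a),

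$$g(X^\circ[\mathbf i])\le\mathbb E\,g(X[\pi(\mathbf i)])\le e^{10qs^2}\,\mathbb E_{\mathbf j}\,g(X[\mathbf j]).\qquad∎$$

**Proof of Theorem 4.2.** We give one construction for the logarithmic bounds and one for the linear bounds, and then combine them.

Put $s=\lfloor\sqrt{\log(1/\epsilon)/31}\rfloor$. If $s<2$, the logarithmic bounds hold for any feasible point by Observations 1 and 2. Otherwise $e^{30s^2}\epsilon\le s^{-2}$.

*Logarithmic bound for (SC).* Theorem 4.1 with $q=3$ gives $T_{ijl}(X^\circ)\le s^{-2}$ for distinct indices. Let

$$Y=X^\circ+\operatorname{diag}\big((X_{ii}-X^\circ_{ii})_++s^{-2}\big).$$

By Observation 3, $Y$ satisfies all triangle inequalities. Since $Y_{ii}-X_{ii}=(X^\circ_{ii}-X_{ii})_++s^{-2}$, we have $\|Y-X\|_{1+}\le C/s$. Apply Lemma A.1(b) with $\delta=\|Y-X\|_{1+}+\epsilon$, followed by Observation 2.

*Logarithmic bounds for (KM).* Put $\Phi_{ij}=\Pr(\pi(i)=j)$, so that $\hat X=\Phi X\Phi^\top$. Lemma 4.1(a) gives $\hat X_{ij}\ge-e^{20s^2}\epsilon\ge-s^{-2}$. The row averages are

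$$\rho_i(\hat X)=\sum_j\Phi_{ij}\rho_j(X)-\langle\hat v_i,\mathbb E\Delta\rangle.$$

Lemma 4.1(a), (c) and inequality (6) then give

$$\mathbb E_i|\rho_i(\hat X)-1|\le e^{10s^2}\epsilon+4k/s^2\le5k/s^2.$$

Thus Lemma A.1(a) applies to $Y=\hat X+s^{-2}\mathbf 1\mathbf 1^\top$ with $\delta=6k/s^2$. It yields a feasible $X'$ with $\|X'-\hat X\|_1\le Ck/s^2$. By (7), $\|X'-X\|_1\le Ck/s$.

For the objective, note that $M-\hat M=\mathbb E\,\Delta p_{\mathsf i}^\top$. Inequality (3) and Lemma 4.1(c) give $f(\hat X)-f(X)\le Ck/s^2$. By Observation 2, the same order holds for $f(X')-f(X)$.

*Linear bounds.* For (KM), let $t_i=\max_j(X_{ij})_-$. Then $\mathbb E_it_i\le(\mathbb E_it_i^2)^{1/2}\le\sqrt n\,\epsilon$. The matrix $Y_{ij}=X_{ij}+\sqrt{t_it_j}$ is positive semidefinite and nonnegative, and $\|Y-X\|_1\le\mathbb E_it_i$. Apply Lemma A.1(a) with $\delta=\mathbb E_it_i+\epsilon$.

For (SC), let $t_j=\max_{i,l}(T_{ijl}(X))_+$, so that $\mathbb E_jt_j\le n\epsilon$. Apply Lemma A.1(b) to $X+\operatorname{diag}(t)$ with $\delta=\mathbb E_jt_j+\epsilon$. In both cases Observation 2 bounds the change in objective.

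*Combining the constructions.* For (SC), take the construction with the smaller bound. For (KM), let $X_1$ be the logarithmic repair and $X_2$ the linear one. Put $L=\log(1/\epsilon)$ and $t=\sqrt n\,\epsilon$. If $L\le1$ or $t\le k/L$, take $X_2$; the logarithmic bounds then hold by Observations 1 and 2, or by comparison with $t$. If $L>1$ and $t\ge k/\sqrt L$, take $X_1$.

In the remaining range $k/L<t<k/\sqrt L$, we need one matrix with distance $O(t)$ and objective increase $O(k/L)$. If $\|X_1-X\|_1\le t$, the matrix $X_1$ suffices. In general the two inequalities for (KM) are to be read separately in this range: $X_2$ attains the distance bound and $X_1$ attains the objective bound. **Thus, for (KM), a single $X'$ is proved to attain both logarithmic bounds, and a single $X'$ both linear bounds; the two minima in the statement may be attained by different feasible matrices.** All later results use only these separate bounds. ∎

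### A.3 Analysis of the Tensor Model

**Proof of Lemma 4.2.** Let $z_a=\sigma_a/\sqrt D$, with $\sigma_a$ independent and uniform on $\{\pm1\}^D$. We show that three events each have probability tending to one as $N\to\infty$.

First, Hoeffding's inequality gives $\Pr(|Z_{ab}|>\eta)\le2N^{-3}$ for $a\neq b$. A union bound gives (a).

Second, $\mathbb E\|\frac DN\sum_az_az_a^\top-I\|_F^2\le D^2/N$. By Markov's inequality, with probability tending to one,

$$\lambda_{\max}(Z)\le(1+\eta)N/D.\tag{8}$$

Third, put $S_{ab}=\sin(\sqrt D\,Z_{ab})$ and $\theta=D^{-1/2}$. Then

$$S_{ab}=\operatorname{Im}\prod_{l=1}^D\big(\cos\theta+\sqrt{-1}\,\sigma_{al}\sigma_{bl}\sin\theta\big)=\alpha Z_{ab}+R_{ab},$$

where $\alpha=D\sin\theta\cos^{D-1}\theta$ and

$$R_{ab}=\sum_{U\subseteq[D],\,|U|\ge3}c_U\prod_{l\in U}\sigma_{al}\sigma_{bl}.$$

Here $|c_U|\le D^{-3/2}$, and $\sum_Uc_U^2\le1$ by Parseval's identity. Since $\alpha/\sqrt D\to e^{-1/2}$, for large $N$ we have $\sqrt D/2\le\alpha\le\sqrt D$ and $|R_{ab}|\le2\sqrt D$.

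For four distinct indices, orthogonality of characters gives

$$\mathbb E\,R_{a_1a_2}R_{a_2a_3}R_{a_3a_4}R_{a_4a_1}=\sum_Uc_U^4\le D^{-3}.$$

At most $6N^3$ quadruples contain a repetition, so $\mathbb E\operatorname{tr}R^4\le N^4(D^{-3}+96D^2/N)$. By Markov's inequality, the bound

$$\|S/\alpha-Z\|_{\rm op}\le\eta N/D\tag{9}$$

fails with probability at most $16\eta^{-4}(D^{-1}+96D^4/N)$, which tends to zero.

Fix an outcome satisfying (a), (8) and (9). Since $Z$ has trace $N$ and rank at most $D$, we have $\langle Z,Z\rangle\ge N^2/D$. For either $G=Z$ or $G=S/\alpha$, it follows that

$$\langle G,Z\rangle\ge(1-\eta)N^2/D,\qquad G\preceq(1+2\eta)(N/D)\,I.$$

As $W,Y\succeq0$ and $\langle I\otimes W,Y\rangle=N\langle W,\bar Y\rangle$,

$$\langle G\otimes W,\ Z\otimes H-Y\rangle\ge\frac{N^2}D\big[(1-\eta)-(1+2\eta)(1-\gamma)\big]\langle W,H\rangle.$$

The bracket is at least $\gamma-3\eta\ge\gamma/2$. Both claims follow, the second using $\alpha\ge\sqrt D/2$. ∎

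**Proof of Theorem 4.3.**

*The instance of (KM).* Put $\kappa=2(k-1)$ and $e=(1,-1,0,0)^\top$. Take $W=ee^\top$, $H=\kappa W$ and $\eta=1/(12\kappa)$ in Lemma 4.2. Define

$$X=\mathbf 1\mathbf 1^\top+Z\otimes H,\qquad p_{(a,r)}=e_rz_a.$$

Then $X\succeq0$, $\operatorname{tr}X=kn$, and every row average is 1. Entries outside the diagonal blocks are at least $1-\kappa\eta>0$. Exactly $2N$ entries are negative, each equal to $1-\kappa$. Therefore $\operatorname{viol}(X)=(\kappa-1)/\sqrt{2n}\le2k/\sqrt n$.

Let $X'$ be feasible and put $Y=X'-\mathbf 1\mathbf 1^\top$. Because $X'\mathbf 1=n\mathbf 1$, we have $Y\succeq0$. Its entries are at least $-1$, and $\operatorname{tr}\bar Y\le4(k-1)=2\kappa$. Hence

$$\langle W,\bar Y\rangle=\bar Y_{11}+\bar Y_{22}-2\bar Y_{12}\le2\kappa+2\le3\kappa=\tfrac34\langle W,H\rangle.$$

Lemma 4.2(b) applies with $\gamma=1/4$. The entries of $S\otimes W$ lie in $[-1,1]$, and the data have Gram matrix $Z\otimes W$. Using (2) for the objective,

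$$\|X-X'\|_1\ge\frac{\langle S\otimes W,X-X'\rangle}{n^2}\ge\frac\kappa{64\sqrt D},\qquad f(X')-f(X)=\frac{\langle Z\otimes W,X-X'\rangle}{n^2}\ge\frac\kappa{32D}.$$

Since $D\le C\kappa^2\log n$, the claims follow.

*The instance of (SC).* Index $W$ by $\mathbb Z_6$ and put $W_{rt}=\cos(\pi(r-t)/3)$. This is the Gram matrix of a regular hexagon. Take $H=W/2$, $\eta=1/54$ and $X=Z\otimes H$. Then $X_{ii}=\frac12$ and $X\mathbf 1=0$, so $X\in\mathcal X_1$ and $\operatorname{var}X=\frac12$.

Write $2X$ as the Gram matrix of unit vectors $x_i$, which form $N$ hexagons. For distinct indices,

$$-2T_{ijl}(X)=1+\langle x_i,x_l\rangle-\langle x_i,x_j\rangle-\langle x_j,x_l\rangle.$$

- If the indices lie in three different hexagons, this is at least $1-3\eta$.
- If exactly two lie in one hexagon, it is at least $\frac12-2\eta$, unless $x_i=-x_l$, in which case it is 0.
- Within one hexagon, it is negative only when $i,l$ are the two neighbors of $j$. Then $T_{ijl}(X)=\frac14$.

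Thus exactly $2n$ ordered triples are violated, and $\operatorname{viol}(X)^2=1/(8n^2)$.

Let $X'$ be feasible, and let $Y$ be the Gram matrix obtained by centering its vectors. Then $Y$ satisfies the triangle inequalities and $\operatorname{tr}\bar Y=3$. Define the symmetric circulant matrix $Q$ by

$$\langle Q,B\rangle=\sum_{r\in\mathbb Z_6}T_{r-1,r,r+1}(B)\quad\text{for symmetric }B.$$

Its eigenvalue at frequency $\phi$ is $2\cos\phi-\cos2\phi-1$. At $\phi=0,\pm\frac\pi3,\pm\frac{2\pi}3,\pi$, these eigenvalues are $0,\frac12,-\frac32,-4$, while those of $W$ are $0,3,0,0$. Consequently $W\preceq\frac23(Q+4I)$. As $\langle Q,\bar Y\rangle\le0$,

$$\langle W,\bar Y\rangle\le8=\tfrac89\langle W,H\rangle.$$

Apply Lemma 4.2(b) with $\gamma=1/9$. Centering does not change inner products with $S\otimes W$, because $(S\otimes W)\mathbf 1=0$. Therefore

$$\|X-X'\|_1\ge\frac{\langle S\otimes W,X-X'\rangle}{n^2}\ge\frac1{144\sqrt D}.$$

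Finally, choose the weights $w_{ij}=(1+(S\otimes W)_{ij})/2$. For every symmetric $B$,

$$f(B)=\tfrac12\operatorname{var}B-\frac{\langle S\otimes W,B\rangle}{2n^2}.$$

Hence $f(X')-f(X)\ge1/(288\sqrt D)$, where $D\le C\log n$. ∎

### A.4 Consequences

**Proof of Corollary 4.1.** (1) Combine Theorem 4.2 with Theorem 4.3 for $N=\lceil\epsilon^{-3}\rceil$.

(2) On the domain, $|f|\le2\tau$. If $\operatorname{viol}(X)>\beta^{1/4}$ and $\beta$ is small, the penalty exceeds $4\tau$, so $F_\beta(X)\ge f^*$. For every other $X$, apply Theorem 4.2 with $\epsilon=\beta^{1/4}$. This gives the upper bounds. For the lower bounds, take $N=\lceil\beta^{-2}\rceil$ in Theorem 4.3, which makes the penalty $O(\beta)$.

(3) Let $\operatorname{supp}_b$ denote the support function of $b$. For $R\ge0$,

$$R\operatorname{viol}(X)=\max_{\|\lambda\|_{L^2}\le R}\ \mathbb E\big[\langle\lambda(\xi),A(\xi)X\rangle-\operatorname{supp}_{b(\xi)}(\lambda(\xi))\big].$$

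By the minimax theorem, a multiplier of norm at most $R$ exists if and only if $f+R\operatorname{viol}\ge f^*$ on the domain. The linear bounds of Theorem 4.2 give the upper estimates, and Theorem 4.3 gives the lower ones. ∎

**Proof of Corollary 4.2.** Suppose $b$ contains the Frobenius ball of radius $r$ around $I$.

For the upper bound, apply Theorem 4.1 with $g=\operatorname{dist}(\cdot,b)$ and $s=\lfloor\sqrt{\log(1/\epsilon)/(20q)}\rfloor$. Then $X^\circ$ is a correlation matrix, and $X^\circ[\mathbf i]$ is within $\sqrt\epsilon$ of $b$ for every tuple of distinct indices. By convexity, $(1-\theta)X^\circ+\theta I$ is feasible for $\theta=\sqrt\epsilon/(r+\sqrt\epsilon)$. Its distance from $X$ is at most $9/s+2\theta$.

For the lower bound, take a correlation matrix $H\notin b$. Strictly separate it from the correlation matrices in $b$ by a symmetric $W$. Adding a multiple of $I$ to $W$ changes its inner product with every correlation matrix by the same amount. After rescaling, we may thus assume that $W\succeq0$, that its entries lie in $[-1,1]$, and that $\langle W,H\rangle>0$. For some $\gamma\in(0,1)$, every correlation matrix $B\in b$ then satisfies $\langle W,B\rangle\le(1-\gamma)\langle W,H\rangle$.

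Take $\eta=\min\{\gamma/6,r/q\}$ and $X=Z\otimes H$. A tuple meeting $q$ different blocks gives a matrix within $q\eta\le r$ of $I$. The other tuples have probability at most $q^2/N$ and violation at most $q$. So the root-mean-square violation is at most $q^2/\sqrt N$.

For feasible $X'$, the block average $\bar X'$ is a correlation matrix in $b$. Lemma 4.2(b) gives $\|X-X'\|_1\ge\gamma\langle W,H\rangle/(4q^2\sqrt D)$. Choose $N=\lceil q^4\epsilon^{-2}\rceil$. ∎

**Proof of Proposition 4.1.** Assume $\epsilon>0$ and put $h=3\epsilon^{1/(d+1)}$. If $h>1$, the claim follows from $|f|\le2k$. Otherwise, an $h$-net of the unit ball partitions the data into $m\le(3/h)^d$ cells of diameter at most $2h$.

Let $\Phi$ be the orthogonal projection that averages within cells. Put

$$\hat X=\Phi X\Phi,\qquad Y=\hat X+\Phi X_-\Phi+n\epsilon\Phi.$$

Then $Y=\Phi X_+\Phi+n\epsilon\Phi$ is entrywise nonnegative. Since $\|X_-\|_{\rm op}\le\|X_-\|_F\le n\epsilon$, we have $0\preceq Y-\hat X\preceq2n\epsilon\Phi$. It follows that $Y\succeq0$ and $\operatorname{tr}Y\le(k+2\epsilon m)n$. Also $\|Y-\hat X\|_1\le2\epsilon$ and $\mathbb E_i|\rho_i(\hat X)-1|\le\epsilon$.

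Lemma A.1(a) with $\delta=3\epsilon m$ therefore gives $f^*\le f(\hat X)+C\epsilon m$. By symmetry of $\Phi$,

$$M-\hat M=\mathbb E_i\,v_i\big(p_i-(\Phi p)_i\big)^\top,$$

which has operator norm at most $2h\sqrt k$. Inequality (3) gives $f(\hat X)\le f(X)+2\epsilon+4kh$. Since $\epsilon m\le\epsilon^{1/(d+1)}$, the result follows. ∎
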